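# Unknown Backgrounds, Subset Sums, and Minimax ROC Performance in Parts-Based Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A detector for an object made of parts must reject scenes in which only some of the parts appear. The optimal detector uses the probability of every such incomplete pattern. We ask whether a single detector that uses none of these probabilities can be nearly optimal whatever they are. We work with parts in fixed poses, disjoint supports, and conditionally independent pixels of known distributions. The price of ignorance is the smallest factor by which one statistic can be guaranteed to match the optimal area above the ROC curve, for all backgrounds at once. For a fixed number of parts and a non-lattice pixel log-likelihood ratio, we find its exact high-resolution limit. When the parts grow in fixed proportions, the limit is the largest number of sets of parts that have the same total size. In particular, ignorance is asymptotically free exactly when the subset sums of the sizes are distinct. For the standard Gaussian pixel model we determine the price up to absolute constants, for any number of parts of any sizes. Both answers are attained by one explicit product of local tests.

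**Keywords** Parts · Background · Context · ROC performance · Competitive minimax · Littlewood–Offord problem

## 1 Introduction

A bank clerk examining a note checks the watermark, the security thread, and the hologram. A forgery will usually get some of these right. Which ones depends on the forger, and the forgers change from year to year. The clerk knows the genuine article very well and the population of fakes hardly at all. How much better could she do with a complete census of the fakes?

Artificial vision systems are in the same position. Their false alarms tend to come from places that share some, but not all, of the parts of the target (Jin and Geman 2006). Chang et al. (2011; see also Zhang 2009) made this precise in a generative model. They proved that, at high resolution, a product of local tests for parts has an area above the ROC curve within a bounded factor of optimal, while template matching loses an exponential factor. They took this as evidence that detecting one object does not require a model of everything else.

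**One Test for Every World** In that theorem the world is chosen first. The test is built from the prior distribution on the parts, the prior must give positive probability to every pattern, and the bound depends on the prior. The last dependence is real: we will see that the worst ratio over priors can be exponential in the resolution, even though the test is told the prior.

We reverse the order. The test is chosen first, from the appearance of the parts alone. The world is then chosen to make it look as bad as possible next to an optimal observer who knows that world. What is the best guarantee, and which test gives it?

The answer turns out to be arithmetic. Suppose that $N$ parts have sizes in proportions $c_1:\cdots:c_N$. At high resolution, under the assumptions of Sect. 2, the best possible factor is the largest number of sets of parts having the same total size. For equal parts this is $\binom{N}{\lfloor N/2\rfloor}$. For the letter L of Chang et al., whose bars are in proportion $1:2$, it is one. A single test is then asymptotically optimal, constant included, in every world. For Gaussian pixels, a smoothed version of the same count gives the price at every resolution and for every $N$, up to absolute constants.

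**Universal Tests and Their Cost** It is classical that one test can have the optimal error *exponent* against many alternatives (Hoeffding 1965; Littell and Folks 1971). Exponents cannot detect the factors studied here. Bell and Kochman (2020) make the same observation, and compute the cost of universality in Gaussian location problems at fixed error probabilities. Other work on unknown sets of shifted coordinates concerns additive losses of power (van Zwet and Oosterhoff 1967) or detection thresholds (Addario-Berry et al. 2010).

The closest approach is that of Feder and Merhav (2002). We borrow two of their ideas: judging a rule by its worst ratio to an informed rule, and weighting each likelihood inversely to the informed rule's error probability. Their optimality theory is on the exponential scale. Products of local mixture likelihoods are familiar from sparse detection (e.g. Xie and Siegmund 2013), and Goldenshluger et al. (2015) use a Perron vector to balance competing tests, as we do in Appendix A. What we add is the value of the minimax ratio for ROC area, its connection with subset sums, and bounds that are uniform in both resolution and number of parts.

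Section 2 sets up the problem and solves it in the high-resolution limit. Section 3 treats finite resolution. Section 4 discusses hierarchies and the context-based tests of Chang et al., and Sect. 5 concludes. The main proofs are in the appendices.

## 2 A World with an Unknown Background

An object has parts $k\in[N]=\{1,\dots,N\}$, with disjoint supports $S^k$ of $n_k\ge1$ pixels. Write $n_A=\sum_{k\in A}n_k$ and $n=n_{[N]}$. Given the set of parts present, pixels are independent. They have density $p_1$ on the supports of present parts and $p_0$ elsewhere. The densities are known, distinct, and mutually absolutely continuous. The *Gaussian model* is $p_0=N(0,1)$, $p_1=N(1,1)$.

Let $P_A$ be the distribution of the image when $A$ is the set of *missing* parts. Images of the object have distribution $P=P_\emptyset$. A *background* is any probability distribution $\Pi$ on the nonempty subsets of $[N]$, and its images have distribution $\sum_A\Pi(A)P_A$.

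**Optimal Decision Rule** Let $X$ be an object image and $\tilde X$ an independent background image. The area above the ROC curve of the tests $\mathcal S>t$ is

$$\mathcal A(\mathcal S;\Pi)=\Pr\{\mathcal S(X)<\mathcal S(\tilde X)\}+\tfrac12\Pr\{\mathcal S(X)=\mathcal S(\tilde X)\}.\tag{1}$$

By the Neyman–Pearson Lemma, its minimum $\mathcal A^*(\Pi)$ is attained by the posterior probability of the object, which depends on $\Pi$. Define the *regret* of a statistic and the *price of ignorance* by

$$R(\mathcal S)=\sup_\Pi\frac{\mathcal A(\mathcal S;\Pi)}{\mathcal A^*(\Pi)},\qquad R^*=\inf_{\mathcal S}R(\mathcal S).\tag{2}$$

The infimum is over all measurable functions of the image, local or not. By continuity, the supremum is unchanged if we admit only backgrounds of full support.

**Testing for Parts Without Context** Let $l_k=\prod_{s\in S^k}p_1(x_s)/p_0(x_s)$ be the local likelihood ratio, and let $b=\int\sqrt{p_0p_1}<1$. Our universal statistic is

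$$\mathcal S_U=\prod_{k=1}^N\frac{b^{2n_k}l_k}{1+b^{2n_k}l_k}.\tag{3}$$

Observations:

1. Each factor is the local posterior probability of a part whose prior odds are $b^{2n_k}$. These odds are fictitious, and they are smallest for the parts that are easiest to see.
2. The factors lie between zero and one. The test $\mathcal S_U>t$ can therefore be run one part at a time, in any order, and abandoned as soon as the product reaches $t$.
3. In the Gaussian model $b=e^{-1/8}$, and the $k$th factor is the logistic function of $\sum_{s\in S^k}(x_s-\tfrac34)$. Pixels are compared with $3/4$ rather than with the midpoint $1/2$.

**Foveal Limit** Following Chang et al., we first let all the supports grow. Let $\mu$ and $\sigma^2$ be the mean and variance of $\log(p_0/p_1)-2\log b$ under the density $q=\sqrt{p_0p_1}/b$. Both are finite, and $\mu$ is positive, being twice the Kullback–Leibler divergence of $q$ from $p_1$. In the Gaussian model $\mu=1/4$ and $\sigma=1$. Define a matrix indexed by the nonempty sets of parts:

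$$G_{AB}=\exp\left\{-\frac{\mu^2(n_A-n_B)^2}{2\sigma^2(n_A+n_B)}\right\}.\tag{4}$$

**Theorem 1** *Assume that $\log(p_1/p_0)$ is non-lattice, i.e. not concentrated on a set $x+h\mathbb Z$. If $N$ is fixed and $\min_k n_k\to\infty$, then*

1. $R^*=\lambda_{\max}(G)+o(1)$, *where $\lambda_{\max}$ is the largest eigenvalue;*
2. $R(\mathcal S_U)\le\max_A\sum_B G_{AB}+o(1)$.

**Corollary 1** *Assume in addition that $n_k=c_km+o(\sqrt m)$ as $m\to\infty$, for fixed $c_k>0$. Then $R^*$ and $R(\mathcal S_U)$ both converge to*

$$\Lambda=\max_{s>0}\#\Big\{A\subseteq[N]:\sum_{k\in A}c_k=s\Big\}.$$

*Remarks*

1. $\Lambda$ is the quantity in the Littlewood–Offord problem. It is at most $\binom N{\lfloor N/2\rfloor}$, with equality for equal parts (Erdős 1945). It is one exactly when the subset sums are distinct. In that case $\mathcal A(\mathcal S_U;\Pi)/\mathcal A^*(\Pi)\to1$ uniformly over all backgrounds.
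2. Here is the intuition. The area due to pattern $A$ comes from a short stretch of the ROC curve, where the logarithm of the miss probability is $-\mu n_A/2+O(\sqrt{n_A})$. Patterns of different sizes use different stretches, and one statistic can be tuned to each in turn. Patterns of the same size have to share.
3. The eigenvalue describes near ties. For two Gaussian parts with $m$ and $m+h\sqrt m+O(1)$ pixels, $R^*\to1+e^{-h^2/64}$.

*Proof* Theorem 1 is proved in Appendix A. Under the hypothesis of Corollary 1, $G_{AB}$ tends to one if $A$ and $B$ have the same $c$-sum, and to zero otherwise. The limit is block diagonal with blocks of ones, so its largest eigenvalue and largest row sum both equal $\Lambda$. □

## 3 Finite Resolution

Real objects may have many parts with few pixels each. In the Gaussian model we can dispense with limits altogether. Define

$$\kappa(m)=\tfrac12\Big(E\sqrt{1+e^{T}}\Big)^2,\qquad T\sim N(-m/4,\,m).$$

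Since $Ee^{T/2}=1$, the inequalities

$$\max\Big\{1,\ e^{T/2},\ \tfrac{1+e^{T/2}}{\sqrt2}\Big\}\le\sqrt{1+e^T}\le1+e^{T/2}$$

and the identity $E\max\{1,e^{T/2}\}=2\Phi(\sqrt m/4)$ give

$$1<\kappa(m)\le2,\qquad \kappa(m)\ge2\,(1-e^{-m/32}).\tag{5}$$

Here $\Phi$ is the standard normal distribution function. Put

$$K=\prod_{k=1}^N\kappa(n_k),\qquad \mathcal L=2^{-N}\max_s\#\{A\subseteq[N]:s\le n_A\le s+\sqrt n\}.$$

One can think of $K$ as the number of patterns that the resolution can tell apart, and of $\mathcal L$ as the fraction that compete for one stretch of the ROC curve.

**Theorem 2** *There are absolute constants $0<c<C<\infty$ such that, in the Gaussian model, for every $N$ and all $n_1,\dots,n_N\ge1$,*

$$c\,K\mathcal L\ \le\ R^*\ \le\ R(\mathcal S_U)\ \le\ C\,K\mathcal L.$$

*Remark* No statistic, however global or expensive, improves on the regret of $\mathcal S_U$ by more than an absolute factor. That factor is not paid once per part: it is the same for two parts and for two million.

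*Proof* See Appendix B. □

We write $\asymp$ for equality up to absolute constant factors.

**Corollary 2** *For $N$ Gaussian parts of $m$ pixels each,*

$$R^*\asymp R(\mathcal S_U)\asymp\frac{\kappa(m)^N}{\sqrt{\min(N,m)}}.$$

*Proof* The best window of length $\sqrt{Nm}$ contains on the order of $1+\sqrt{N/m}$ values of $|A|$. Every binomial probability is $O(N^{-1/2})$, and those within $\sqrt N$ of the center are of this order. Hence $\mathcal L\asymp N^{-1/2}+m^{-1/2}$. □

**Pixels in Place of Knowledge** If we were free to choose the sizes of the parts, how many pixels would make the background nearly irrelevant?

**Corollary 3** *In the Gaussian model, the sizes $n_k=2^{N+k}$ use fewer than $2\cdot4^N$ pixels and give $R(\mathcal S_U)\le C$. Conversely, for every $M$ there is a $c_M>0$ such that $R^*\le M$ implies $n\ge c_M4^N$.*

The proof is at the end of Appendix B.

## 4 Hierarchies and Context

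Since $\Pi$ is arbitrary, the results cover any hierarchy above the lowest-level parts, provided that the object forces all of those parts to be present. This includes the hierarchical model in Sect. 4 of Chang et al. The only new feature is that the background may produce all of the parts by coincidence, say with probability $\delta<1$. Every statistic then has area $\delta/2+(1-\delta)\mathcal A(\mathcal S;\Pi)$, where $\Pi$ is the background conditioned on some part being missing. Our theorems apply without change to the area in excess of the floor $\delta/2$.

One might expect tests that use context to have better guarantees than $\mathcal S_U$. For two parts, with presence indicators $Z_1$ and $Z_2$, the fixed-order statistic of Chang et al. is

$$\mathcal S_P=\Pr(Z_1=1\mid x_{S^1})\,\Pr(Z_2=1\mid Z_1=1,x_{S^2}).$$

Their saliency statistic $\mathcal S_Q$ is the same, except that it starts with the part of larger local posterior probability.

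**Proposition** *For two Gaussian parts of $m$ pixels each, compute $\mathcal S_P$ and $\mathcal S_Q$ from the true prior. The supremum of $\mathcal A/\mathcal A^*$ over priors of full support is at least $e^{m/4-o(m)}$ for $\mathcal S_P$, and at least $e^{m/6-o(m)}$ for $\mathcal S_Q$. By contrast, $R(\mathcal S_U)\to2$.*

*Proof* First give probability $1/2$ to each of the states $(1,1)$ and $(0,0)$. Then $\mathcal A^*=\Phi(-\sqrt m)=e^{-m/2+o(m)}$, and the second factor of both statistics equals one.

Thus $\mathcal S_P$ is an increasing function of $l_1$, with area $\Phi(-\sqrt{m/2})=e^{-m/4+o(m)}$. Likewise $\mathcal S_Q$ is an increasing function of $\max(l_1,l_2)$. It misorders $X$ and $\tilde X$ whenever both part averages of $X$ are below $2/3$ and the first part average of $\tilde X$ is above $2/3$. This has probability $\Phi(-\sqrt m/3)^2\,\Phi(-2\sqrt m/3)=e^{-m/3+o(m)}$.

For fixed $m$, approach this prior through priors of full support. The statistics converge almost everywhere, the limits have no ties, and so the areas converge. The last assertion is Corollary 1. □

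In this example the first part is allowed to vouch for the second, whose pixels are then ignored. The statistic $\mathcal S_U$ never does this.

## 5 Summary and Conclusion

We asked what it costs to detect a compositional object while knowing nothing about how its parts occur elsewhere. With fixed proportions and high resolution, the cost is the number of ways in which missing parts can add up to the same size. In the Gaussian model it is $K\mathcal L$, up to absolute constants, at all resolutions. A product of local tests attains both.

This supports the view of Chang et al. that an object can serve as its own background model, and it also shows the limits of that view. For a few parts with distinct subset sums, knowledge of the background is asymptotically worthless. For many equal parts it can be worth an exponentially large factor, and no design of the detector can recover it.

Our guarantees concern the area above the ROC curve, not each operating point. We have not treated multiple poses, overlapping supports, or dependent pixels, and we have not tried to optimize the constants in Theorem 2.

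## Appendix A

**Preliminaries** Put $T_k=-\log(b^{2n_k}l_k)$ and $T_A=\sum_{k\in A}T_k$. Unless stated otherwise, expectations are over two independent images $X,\tilde X$, *both* drawn from $P$. A tilde denotes evaluation at $\tilde X$. Then

$$\frac{dP_A}{dP}=b^{2n_A}e^{T_A},\qquad Ee^{T_A/2}=1,\qquad \frac1{\mathcal S_U}=V\doteq\sum_{A\subseteq[N]}e^{T_A}.$$

Write $\mathcal A(\mathcal S;A)$ for the area when $\Pi$ is concentrated on $A$. Let $a_A$ be its minimum over $\mathcal S$, and put $\alpha_A=b^{-2n_A}a_A$. For the empty set, every statistic has area $a_\emptyset=1/2$. Given weights $w_A\ge0$, let $V_w=\sum_Aw_Ae^{T_A}$.

**Lemma 1** *For all statistics $\mathcal S$, sets $A$, and weights $w$:*

1. $R(\mathcal S)=\max_{A\ne\emptyset}\mathcal A(\mathcal S;A)/a_A$;
2. $\alpha_A=\frac12E\min(e^{T_A},e^{\tilde T_A})$;
3. $R^*\sum_Aw_A\alpha_A\ge\frac12E\min(V_w,\tilde V_w)$.

*Proof* The area is linear in $\Pi$, so $\mathcal A^*(\Pi)\ge\sum_A\Pi(A)a_A$. This gives the first claim.

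Let $\chi=1\{\mathcal S<\tilde{\mathcal S}\}+\frac121\{\mathcal S=\tilde{\mathcal S}\}$. Exchanging the two images replaces $\chi$ by $1-\chi$. Therefore

$$\sum_Aw_Ab^{-2n_A}\mathcal A(\mathcal S;A)=E[\chi\tilde V_w]=\tfrac12E[\chi\tilde V_w+(1-\chi)V_w]\ge\tfrac12E\min(V_w,\tilde V_w),$$

with equality for $\mathcal S=-V_w$. A single nonzero weight gives the second claim. The third follows from $\mathcal A(\mathcal S;A)\le R(\mathcal S)a_A$, which also holds for $A=\emptyset$ because $R(\mathcal S)\ge1$. □

**Proof of Theorem 1** In this appendix, constants may depend on $N,p_0,p_1$ and on fixed weights. All sets are nonempty.

We use the local limit theorem of Stone (1965). If $W_m$ is a sum of $m$ iid non-lattice variables with mean $\mu$ and variance $\sigma^2$, and $\varphi=\Phi'$, then for each $h>0$

$$\sup_y\left|\sigma\sqrt m\,\Pr\{y<W_m\le y+h\}-h\,\varphi\Big(\frac{y-m\mu}{\sigma\sqrt m}\Big)\right|\to0.\tag{6}$$

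**Lemma 2** *Under the hypotheses of Theorem 1:*

1. *For fixed $x$, and with either $\le$ or $<$ in the event,*
$$E[e^{\tilde T_A};\ \tilde T_A\le T_B+x]=\frac{2e^{x/2}\,(G_{AB}+o(1))}{\sigma\sqrt{2\pi(n_A+n_B)}}.$$
2. *For $B\ne B'$ and fixed $M>0$,*
$$E\min\big(e^{\tilde T_A},Me^{T_B},Me^{T_{B'}}\big)=o(n_A^{-1/2}).$$

*Proof* Tilting $P$ by $e^{T_A/2}$ gives the pixels of the parts in $A$ the density $q$. It thus turns $T_A$ into a sum $W_{n_A}$ as in (6).

Let $g(t)=e^{-t/2}1\{t\ge0\}$. By (6), unit intervals have probability $O(m^{-1/2})$ uniformly. Approximating $g$ by step functions then gives, uniformly in $y$ and for either sign,

$$\sigma\sqrt m\,Eg\big(\pm(W_m-y)\big)=2\varphi\Big(\frac{y-m\mu}{\sigma\sqrt m}\Big)+o(1).\tag{7}$$

The value of $g$ at zero is immaterial.

After tilting both images, the expectation in the first claim becomes $e^{x/2}Eg(W_{n_B}+x-W'_{n_A})$, with independent sums. Condition on the shorter sum and apply (7) to the longer. The right side of (7) is a uniformly bounded, uniformly Lipschitz function of the standardized shorter sum. By the central limit theorem, we may replace that sum by a normal variable at a cost of $o(1)$. Convolving the two normal densities gives the claim.

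For the second claim, tilting and (7) give, for all $y>0$,

$$E\min(e^{\tilde T_A},y)=\sqrt y\,Ee^{-|W_{n_A}-\log y|/2}\le C\sqrt{y/n_A}.$$

Apply this conditionally on $X$, with $y=M\min(e^{T_B},e^{T_{B'}})$. Then

$$E\sqrt{y/M}\le Ee^{(T_B+T_{B'})/4}=\theta^{\,n_{B\triangle B'}}\to0,$$

where $\theta=b^{-1/2}\int p_0^{1/4}p_1^{3/4}<1$ by the strict Cauchy–Schwarz inequality. □

Splitting according to which term is smaller, the first claim gives, for fixed positive weights,

$$E\min(w_Ae^{\tilde T_A},w_Be^{T_B})=\frac{4\sqrt{w_Aw_B}\,(G_{AB}+o(1))}{\sigma\sqrt{2\pi(n_A+n_B)}},\qquad \alpha_A\sim\frac1{\sigma\sqrt{\pi n_A}}.\tag{8}$$

It suffices to prove the theorem along subsequences on which $G$ converges, say to $G^\infty$, with largest eigenvalue $\lambda$. Now $G^\infty_{AB}>0$ exactly when $|n_A-n_B|=O(\sqrt{n_A+n_B})$. This is an equivalence relation, and it implies $n_A/n_B\to1$. So $G^\infty$ is block diagonal with strictly positive blocks.

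*Upper bounds.* Fix positive weights on the nonempty sets, and fix $\delta>0$. Let $M_1\ge M_2$ be the two largest terms of $V_w$, with $M_2=0$ if $N=1$. Then

$$V_w\le M_1+2^NM_2\le\max\{(1+\delta)M_1,\ (1+\delta^{-1})2^NM_2\}.$$

Since $\tilde V_w\ge w_Ae^{\tilde T_A}$, a union bound and the second part of Lemma 2 give

$$\begin{aligned}b^{-2n_A}\mathcal A(-V_w;A)&\le E[e^{\tilde T_A};\ w_Ae^{\tilde T_A}\le V_w]\\&\le\sum_BE[e^{\tilde T_A};\ w_Ae^{\tilde T_A}\le(1+\delta)w_Be^{T_B}]+o(n_A^{-1/2}).\end{aligned}$$

Apply the first part of Lemma 2, divide by $\alpha_A$, and let $\delta\downarrow0$:

$$\limsup\frac{\mathcal A(-V_w;A)}{a_A}\le\sum_B\sqrt{w_B/w_A}\;G^\infty_{AB}.\tag{9}$$

With all weights equal to one, $\mathcal S_U=1/(1+V_w)$. So (9) and Lemma 1 prove the second assertion of the theorem.

Next, join positive Perron vectors of the blocks into a vector $v$, so that $G^\infty v\le\lambda v$ entrywise. The choice $w_A=v_A^2$ in (9) gives $\limsup R^*\le\lambda$.

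*Lower bound.* Take a block with eigenvalue $\lambda$ and unit Perron vector $v$. Put $w_A=v_A^2$ on this block and zero elsewhere. All of its sets have $n_A\sim m$ for a common sequence $m$. With sums over the block, define

$$f(t)=\sum_BP(w_Be^{T_B}>t),\qquad d(t)=\sum_{B\ne B'}P\big(\min(w_Be^{T_B},w_{B'}e^{T_{B'}})>t\big).$$

By Bonferroni's inequality, $P(V_w>t)\ge(f-d)_+$. Also $(f-d)_+^2\ge f^2-2fd$. Hence

$$E\min(V_w,\tilde V_w)=\int_0^\infty P(V_w>t)^2\,dt\ge\int_0^\infty f^2-2\int_0^\infty fd.$$

By (8), the first integral on the right is $2(\lambda+o(1))/(\sigma\sqrt{\pi m})$. By the second part of Lemma 2, the other is $o(m^{-1/2})$. Finally $\sum_Aw_A\alpha_A\sim1/(\sigma\sqrt{\pi m})$, and Lemma 1 gives $\liminf R^*\ge\lambda$. □

## Appendix B

**Proof of Theorem 2** All constants are now absolute, and may change from line to line. Under $P$, the $T_k$ are independent with $N(-n_k/4,n_k)$ densities $\phi_k$. The optimal area for pattern $A$ is $\Phi(-\sqrt{n_A/2})$, so

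$$\alpha_A=e^{n_A/4}\,\Phi(-\sqrt{n_A/2})\asymp(1+n_A)^{-1/2}.\tag{10}$$

We use three standard results.

- Marginals of log-concave functions are log-concave (Prékopa 1973).
- A log-concave density on the line with variance $\tau^2$ is at most $1/\tau$ (Lovász and Vempala 2007, Lemma 5.5).
- If $Y_k$ are independent and centered, with total variance $\tau^2$, then for all $x$ (Bikelis 1966)

$$\Big|\Pr\Big\{\sum Y_k\le\tau x\Big\}-\Phi(x)\Big|\le\frac{C\sum E|Y_k|^3}{\tau^3(1+|x|)^3}.\tag{11}$$

*Step 1: a change of measure.* Let $h_k=E\sqrt{1+e^{T_k}}\ge\sqrt2$ and $H=\prod h_k$, so that $K=2^{-N}H^2$. Define the density

$$\nu_k(t)=\sqrt{1+e^t}\,\phi_k(t)/h_k.$$

It is proportional to $\sqrt{\cosh(t/2)}\,e^{-t^2/2n_k}$, and hence even. This symmetry is the reason for the odds chosen in (3).

With $\rho(t)=e^t/(1+e^t)$, the functions

$$\nu_k^1(t)=2\rho(t)\nu_k(t),\qquad\nu_k^0(t)=2\rho(-t)\nu_k(t)$$

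are therefore probability densities. They are mirror images, and their average is $\nu_k$.

Let $\nu=\prod_k\nu_k$, and let $\nu_A$ be the product that uses $\nu_k^1$ for $k\in A$ and $\nu_k^0$ otherwise. Put $\xi_k=\log(1+e^{T_k})$ and $\xi=\sum\xi_k=\log V$. Then

$$\frac{d\nu}{dP}=\frac{e^{\xi/2}}H,\qquad\frac{d\nu_A}{dP}=\frac{2^Ne^{T_A-\xi/2}}H.\tag{12}$$

We can sample from $\nu$ by drawing a uniformly random set $I\subseteq[N]$ and then drawing $T=(T_k)$ from $\nu_I$. Given $T$, the set $I$ contains each $k$ independently with probability $\rho(T_k)$.

**Lemma 3** *Let $\eta_k=E_{\nu_k^1}\,\rho(-T_k)$. Then:*

1. $\eta_k\le\frac12e^{-n_k/32}$, *and* $E_{\nu_k^1}\xi_k-E_{\nu_k^0}\xi_k=n_k(\frac14+\frac12\eta_k)$;
2. $\operatorname{Var}\xi_k\le\sqrt2\,n_k$ *under $\nu_k^0$ and $\nu_k^1$, and* $\operatorname{Var}\xi_k\ge n_k/16$ *under $\nu_k^1$;*
3. *under $\nu_k$,* $\operatorname{Var}\xi_k\asymp n_k^2$ *and* $E|\xi_k-E\xi_k|^3\le Cn_k^3$.

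*Proof* Since $e^t(1+e^t)^{-3/2}\le2^{-3/2}e^{t/4}$ and $Ee^{T_k/4}=e^{-n_k/32}$,

$$\eta_k=\frac2{h_k}E\big[e^{T_k}(1+e^{T_k})^{-3/2}\big]\le\tfrac12e^{-n_k/32}.$$

By mirror symmetry, the difference of means is $E_{\nu_k^1}T_k$. The derivative of $\log\nu_k^1$ is $\frac34-\frac12\rho(t)-t/n_k$, and it has mean zero under $\nu_k^1$. This proves the first claim.

Next, $\nu_k^0\le\sqrt2\,\phi_k$. So $T_k$ has variance at most $\sqrt2\,n_k$ under either component, and the same holds for its 1-Lipschitz function $\xi_k$. Under $\nu_k^1$, the density of $\xi_k$ at $\log(1+e^t)$ is

$$\nu_k^1(t)/\rho(t)=2\nu_k(t)\le2/\sqrt{\pi n_k}.$$

A density bounded by $M$ has variance at least $1/(12M^2)$, and $\pi/48>1/16$. This proves the second claim.

Under $\nu_k$, the separation of the two component means gives variance at least $n_k^2/64$. The upper bounds follow from $0\le\xi_k\le1+|T_k|$, the bound $\nu_k^0\le\sqrt2\,\phi_k$ with its mirror image, and $n_k\ge1$. □

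*Step 2: concentration functions.* Write $\mathcal Q(Y;r)=\sup_s\Pr\{s\le Y\le s+r\}$, so that $\mathcal L=\mathcal Q(n_I;\sqrt n)$. Call part $k$ *large* if $n_k>32\sqrt n$ and *small* otherwise. Let $\mathcal B$ be the set of large parts, and put

$$D^2=n+\sum_{k\notin\mathcal B}n_k^2\le33\,n^{3/2},\qquad\beta=\mathcal Q(n_{I\cap\mathcal B};D),\qquad\Theta=\frac{\beta\sqrt n}D.$$

There are at most $\sqrt n/32$ large parts, so Lemma 3 gives

$$\sum_{k\in\mathcal B}\eta_k\le\frac{\sqrt n}{64}e^{-\sqrt n}\le\frac1{100},\qquad\sum_{k\in\mathcal B}\tfrac12n_k\eta_k\le\frac n4e^{-\sqrt n}\le1.\tag{13}$$

Let $\xi_{\mathcal B}=\sum_{k\in\mathcal B}\xi_k$. By (13) and Lemma 3, there is a number $z$ such that

$$E\big[(\xi_{\mathcal B}-z-\tfrac14n_{I\cap\mathcal B})^2\,\big|\,I\big]\le1+\sqrt2\,n\le3D^2.\tag{14}$$

**Lemma 4** $\mathcal L\asymp\Theta$, *and* $\mathcal Q(\xi;\sqrt n)\le C\Theta$ *under $\nu$.*

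*Proof* Let $Y$ be a sum of independent variables, one for each small part, with variances $\asymp n_k^2$ and third absolute central moments at most $Cn_k^3$. We claim that for any $Y'$ independent of $Y$,

$$\mathcal Q(Y+Y';\sqrt n)\le C\,\frac{\sqrt n}D\,\mathcal Q(Y';D).\tag{15}$$

If $D^2\le2n$, this follows by conditioning on $Y$. Otherwise $Y$ has standard deviation $\asymp D$, and its third moments sum to at most $C\sqrt n\,D^2$. Then (11) gives

$$\Pr\{y\le Y-EY\le y+\sqrt n\}\le C\,\frac{\sqrt n}D\Big(1+\frac{|y|}D\Big)^{-3}.$$

Condition on $Y'$ and sum over consecutive intervals of length $D$ to obtain (15).

Taking $Y=n_{I\setminus\mathcal B}$ and $Y'=n_{I\cap\mathcal B}$ gives $\mathcal L\le C\Theta$. Conversely, this $Y$ is within $D$ of its mean with probability at least $3/4$. Hence

$$\tfrac34\beta\le\mathcal Q(n_I;3D)\le\frac{4D}{\sqrt n}\,\mathcal L.$$

Now take $Y=\xi-\xi_{\mathcal B}$ and $Y'=\xi_{\mathcal B}$, as Lemma 3 permits. It remains to show that $\mathcal Q(\xi_{\mathcal B};D)\le C\beta$. Fix an interval of length $D$. For each integer $j\ge0$, the distance from $z+\frac14n_{I\cap\mathcal B}$ to this interval lies in $[jD,(j+1)D)$ with probability at most $C\beta$. Given such an $I$, by (14), $\xi_{\mathcal B}$ falls in the interval with probability at most $\min(1,3/j^2)$. Sum over $j$. □

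*Step 3: the upper bound.* Fix $A\ne\emptyset$. Let $F(y)=P_A(\xi\le y)$ and $J(y)=e^{-y/2}F(y)$. There are no ties, so by (12)

$$\mathcal A(\mathcal S_U;A)=E_PF(\xi)=H\,E_\nu J(\xi),$$

$$\int J=2E_{P_A}e^{-\xi/2}=2^{1-N}He^{-n_A/4}.$$

Again by (12), the normalized function $u=J/\int J$ is

$$u(y)=\tfrac12E_{\nu_A}\big[e^{-(y-\xi)/2};\ \xi\le y\big].$$

This is the density of $\xi$ under $\nu_A$ plus an independent exponential variable. By Lemma 3, its variance is at least $n_A/16$.

Moreover, $\xi$ is a convex function of the vector $T$, which is Gaussian under $P_A$. By Prékopa's theorem $F$ is log-concave, and therefore so is $u$. Hence $\sup u\le4/\sqrt{n_A}$.

Cut the line into intervals of length $\sqrt n$, starting from a mode of $u$. Except on the two central intervals, the supremum of $u$ on an interval is at most its average on the neighboring interval toward the mode. So the suprema sum to at most

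$$2\sup u+\frac1{\sqrt n}\le\frac9{\sqrt{n_A}}.$$

Consequently, with $\mathcal Q$ computed under $\nu$,

$$\mathcal A(\mathcal S_U;A)\le18\,K\,\frac{e^{-n_A/4}}{\sqrt{n_A}}\,\mathcal Q(\xi;\sqrt n).$$

By (10) and Lemmas 1 and 4, $R(\mathcal S_U)\le CK\mathcal L$.

*Step 4: the lower bound.* Choose an interval of length $D$ that contains $n_{I\cap\mathcal B}$ with probability $\beta$. By the symmetry between $I$ and its complement, we may take its midpoint $s$ to be at least $n_{\mathcal B}/2$. Let $\mathcal F$ be the family of the $\beta2^N$ sets $A$ for which $n_{A\cap\mathcal B}$ lies in the interval. We apply Lemma 1 with $w$ equal to the indicator of $\mathcal F$.

Given $I\in\mathcal F$, the mean square distance of $n_I$ from the point $s+(n-n_{\mathcal B})/2\ge n/2$ is at most $D^2/2\le17n^{3/2}$. So $n_I<n/4$ has conditional probability at most $C/\sqrt n$. By (10),

$$\sum_{A\in\mathcal F}\alpha_A\le\frac{C\beta2^N}{\sqrt n}.\tag{16}$$

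Let $\psi=V_w/V$, which is the conditional probability of $I\in\mathcal F$ given $T$. Draw a second set $I'$ from the conditional law of $I$ given $T$, independently of $I$ given $T$. Given $I$, the two sets disagree at $k$ with probability $\eta_k$. Membership in $\mathcal F$ depends only on the large parts, so by (13)

$$E[1-\psi\mid I\in\mathcal F]=\Pr\{I'\notin\mathcal F\mid I\in\mathcal F\}\le\tfrac1{100}.$$

Thus $\psi\ge1/2$ with conditional probability at least $49/50$.

The small parts are independent of the event $I\in\mathcal F$, and they contribute variance at most $CD^2$ to $\xi$. Together with (14), this shows that $\xi$ lies in some fixed interval of length $CD$ with conditional probability at least $3/4$.

Hence there is a set $\Omega$ of values of $T$, with $\nu(\Omega)\ge\beta/2$, on which $\psi\ge1/2$ and $\xi$ lies in that interval. Divide the interval into at most $CD$ pieces of length at most one, and let $\Omega_i$ be the corresponding pieces of $\Omega$. By (12) and the Cauchy–Schwarz inequality,

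$$\begin{aligned}E\min(V_w,\tilde V_w)&=H^2E_{\nu\times\nu}\big[\min(\psi e^{\xi},\tilde\psi e^{\tilde\xi})\,e^{-(\xi+\tilde\xi)/2}\big]\\&\ge\frac{H^2}{2\sqrt e}\sum_i\nu(\Omega_i)^2\ \ge\ \frac{cH^2\beta^2}D.\end{aligned}$$

Lemma 1, (16), and Lemma 4 now give

$$R^*\ge c\,\frac{H^2}{2^N}\,\frac{\beta\sqrt n}D=cK\Theta\ge c'K\mathcal L.\qquad\square$$

**Proof of Corollary 3** If $n_k=2^{N+k}$, then $n<2\cdot4^N$, and different subsets have sums at least $2^{N+1}>\sqrt n$ apart. So $\mathcal L=2^{-N}$, while $K\le2^N$. Theorem 2 gives the first assertion.

For the converse, let $r$ be the number of small parts, and put $\kappa_0=\min_{m\ge1}\kappa(m)$, which exceeds one by (5). Since $\sum_{k\in\mathcal B}e^{-n_k/32}\le1/2$, (5) also gives

$$K\ge\tfrac12\,\kappa_0^{\,r}\,2^{N-r}.$$

Moreover $\beta\ge2^{-(N-r)}$ and $D^2\le n(1+1024r)$. Therefore

$$M\ge R^*\ge cK\Theta\ge\frac{c'\kappa_0^{\,r}}{\sqrt{1+r}},$$

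which bounds $r$ in terms of $M$ alone. Finally, $[0,n]$ is covered by at most $2\sqrt n$ windows of length $\sqrt n$, so $\mathcal L\ge1/(2\sqrt n)$. Hence $M\ge c\,2^{N-r}/\sqrt n$, and $n\ge c_M4^N$. □
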